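# Fitting sums of exponentials — the cost of the descent test in the Levenberg algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Levenberg algorithm is made convergent by requiring each step to reduce the sum of squares. We show that this requirement can be extremely expensive in exponential fitting. The examples have exact, equally spaced data from $k$ terms with nearly equal amplitudes and exponents near the Chebyshev points. For large $k$, Osborne's algorithm needs at least $(ck)^k$ iterations from most starting points in a ball of radius $k^{-O(1)}$ about the solution. From an open set of starting points a similar bound holds for every choice of damping and scaling.

In contrast, for any exact data with positive amplitudes and any $n\ge 2k$ sample points, the Gauss–Newton method with a sufficiently short fixed step and no descent test converges to the solution from every start with positive amplitudes and distinct exponents. For $n=2k$, with exponents and sample points in fixed intervals, its iteration count is polynomial in $k$ and in a condition number of the initial and true parameters.

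## 1. Introduction

This paper is concerned with the work needed to recover the parameters $x=(w_1,\dots,w_k,s_1,\dots,s_k)$ of a sum of exponentials by minimising $F(x)=\|f(x)\|^2$, where

$$f(x)=u(x)-y,\qquad u(x)=\sum_{j=1}^k w_jE(s_j),\qquad E(b)=n^{-1/2}(e^{bt_1},\dots,e^{bt_n})^T. \tag{1.1}$$

Here $0\le t_1<\dots<t_n\le\tau$ and $n\ge 2k$. We call $x$ *positive* if the amplitudes $w_j$ are positive and the exponents $s_j$ are distinct. Throughout, $y=u(x^*)$ with $x^*$ positive, and $A=A(x)$ is the Jacobian of $f$.

In Osborne's form of the Levenberg algorithm [11], $x_{i+1}=x_i+h_i$, where

$$(A_i^TA_i+\gamma_i^2W_i)h_i=-A_i^Tf_i. \tag{1.2}$$

The usual scalings are $W_i=I$ and $W_i=\operatorname{diag}(A_i^TA_i)$, and his program uses the second. The parameter $\gamma_i$ is raised until

$$F_i-F_{i+1}\ge 2\sigma\Delta_i,\qquad \Delta_i=F_i-\|f_i+A_ih_i\|^2-\gamma_i^2h_i^TW_ih_i, \tag{1.3}$$

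where $0<\sigma<1$. Between iterations it falls by at most a fixed factor:

$$\gamma_{i+1}\ge \mathrm{DECR}\cdot\gamma_i,\qquad 0<\mathrm{DECR}<1. \tag{1.4}$$

*Remark (i)*

Every such sequence satisfies

$$\|f_{i+1}\|\le\|f_1\|,\qquad \|f_i+A_ih_i\|\le\|f_1\|. \tag{1.5}$$

So do the trust region, dogleg and backtracking versions of the Gauss–Newton method, with any scaling. Nonmonotone versions which never exceed the initial sum of squares are also included.

Osborne proved that (1.3) leads to stationary points. He remarked that the Gauss–Newton method carries no guarantee of convergence, and he used exponential fitting to examine how $\gamma$ should be adjusted. Our results for this model are as follows.

- On an open set of problems with equally spaced data, *no* rule for $\gamma_i$ or $W_i$ is efficient from all nearby starts. From an open set of starts at distance $k^{-O(1)}$, every sequence satisfying (1.5) needs $C^{-k}(k/\tau)^{k-2}$ steps to halve the error (Theorem 4.1).
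- On the same problems, with $k$ large, Osborne's algorithm needs $(ck)^k$ steps from *most* starts in a ball of radius $k^{-O(1)}$ (Theorem 4.2). The undamped Gauss–Newton method converges quadratically throughout that ball.
- With a sufficiently short fixed step and no test, the Gauss–Newton method converges to the solution from *every* positive start, for every positive $x^*$ and every set of sample points (Theorem 3.1). For $n=2k$ we give a polynomial iteration bound that does not involve the conditioning of $A$ (Theorem 3.2).

The informal explanation of the slowness is well known. Transtrum, Machta and Sethna [12] describe the narrow curved valleys of such problems, and uphill steps are studied experimentally in [13]. Deuflhard [5] argues against residual tests for ill conditioned systems, although the natural alternative test can cycle [1].

Upper bounds for reaching a small gradient are given in [3]. The lower bounds known to us concern specially constructed functions [4]. The closest is Jarre's exponential bound for piecewise linear descent paths on Nesterov's Chebyshev–Rosenbrock function [8]. Our bounds concern a standard fitting model and require descent only at the iterates. One of them applies to typical starts.

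For $n=2k$, the existence of the continuous Newton path is classical moment theory, and continuation was used by Ma, Rokhlin and Wandzura [9] to compute generalised Gaussian quadratures. What appears to be new in Section 3 is the overdetermined case and the iteration bound. Local guarantees for related least squares problems are given in [10]. A recent global result for a different method, the EM algorithm for univariate Gaussian mixtures, is [14].

## 2. The model

We assume $\tau\le\tau_0$. Positive constants $C,c$ depend only on $\tau_0$ unless otherwise stated.

For a function $g$ put $M_g(x)=\sum w_jg(s_j)$, so that $v^Tu(x)=M_g(x)$ when $g=v^TE$. For $h=(\delta w,\delta s)$ we have

$$M_g'(x)h=\sum_j\big(\delta w_j\,g(s_j)+w_j\,\delta s_j\,g'(s_j)\big).$$

Write $R(x,h)=u(x+h)-u(x)-A(x)h$, and let $R_g(x,h)$ be the corresponding remainder for $M_g$.

For a list $Z=(z_1,\dots,z_m)$ of real numbers with $m\le 2k$, put $q_Z(b)=\prod(b-z_j)$. Let $V(Z)$ be the span of the divided differences $E[z_1],\dots,E[z_1,\dots,z_m]$, and let $P(Z)$ be the orthogonal projector onto it.

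LEMMA 2.1. The space $V(Z)$ has dimension $m$ and depends continuously on $Z$. Moreover:

(i) If $m<2k$ and $I$ is a set of $2k$ indices, there is a $v$ supported in $I$ with $v^TE=q_Z\varphi$, where $\varphi>0$, $|\varphi'|\le\tau\varphi$ and $|\varphi''|\le\tau^2\varphi$.

(ii) If $m<2k$, then $E(a)^T(I-P(Z))E(b)=q_Z(a)q_Z(b)G_Z(a,b)$ with $G_Z$ smooth and positive.

(iii) If $Z'$ also has length $m$ and $v\in V(Z)$, then $\|P(Z')v\|\ge\exp(-\tau\sum|z_j-z_j'|)\|v\|$.

PROOF. Put $p(Z)=E[z_1]\wedge\dots\wedge E[z_1,\dots,z_m]$. The Harish-Chandra–Itzykson–Zuber formula, whose use in total positivity is described in [6], gives the coordinate belonging to an index set $S$ as

$$p_S(Z)=n^{-m/2}\frac{\det[e^{z_lt_r}]_{r\in S,\ l\le m}}{\prod_{j<l}(z_l-z_j)}=c_S\int_{U(m)}\exp\operatorname{tr}\big(\operatorname{diag}(Z)\,U\operatorname{diag}(t_S)\,U^*\big)\,dU,$$

with $c_S>0$. The diagonal entries of $U\operatorname{diag}(t_S)U^*$ lie in $[0,\tau]$. Thus $p_S>0$ and $0\le\partial_j^lp_S\le\tau^lp_S$. In particular $p(Z)\ne0$, which gives the first assertion.

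Newton's interpolation formula gives $p(Z)\wedge E(b)=q_Z(b)\,p(Z,b)$. Taking a coordinate with $S\subset I$ proves (i). Taking inner products proves (ii), with $G_Z=\langle p(Z,a),p(Z,b)\rangle/\|p(Z)\|^2$.

The smallest of the ratios $p_S(Z)/p_S(Z')$ is at least $\exp(-\tau\sum|z_j-z_j'|)$ times the largest. This number is therefore a lower bound for the cosine of the angle between $p(Z)$ and $p(Z')$. That cosine is the product of the cosines of the principal angles between the two spaces, and (iii) follows. ∎

Let $x$ be positive, and let $X,X^*$ be the lists of exponents of $x,x^*$. Then $A$ has full rank and range $V(X,X)$, while $f\in V(X,X^*)$. Writing $A_*=A(x^*)$, we obtain

$$\min\big(\|AA^+f\|,\ \|A_*A_*^+f\|\big)\ge\exp\Big(-\tau\sum|s_j-s_j^*|\Big)\|f\|. \tag{2.1}$$

Let $\ell_j$ be the Lagrange polynomials for $X$. For each set $I$ of $2k$ indices, Lemma 2.1(i) provides functions of the form $v^TE$, with $v$ supported in $I$,

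$$K_j(b)=(b-s_j)\ell_j(b)^2\psi_j(b),\qquad L_j(b)=\ell_j(b)^2\varphi_j(b),\qquad \psi_j(s_j)=\varphi_j(s_j)=1.$$

They satisfy

$$M_{K_j}'(x)h=w_j\,\delta s_j,\qquad M_{L_j}'(x)h=\delta w_j+L_j'(s_j)\,w_j\,\delta s_j. \tag{2.2}$$

These equations solve the square system $A_Ih=z_I$. They also control the least squares solution, because $A^+z$ is the average of the vectors $A_I^{-1}z_I$ with weights proportional to $(\det A_I)^2$ (Jacobi's formula; see [2]).

For quantitative statements put $J=[-1-k^{-2},1+k^{-2}]$. Let $\|g\|_J$ be the maximum norm on $J$, and let $\|g\|_{C^2}=\max(\|g\|_J,\|g'\|_J,\|g''\|_J)$. Markov's inequality gives $\|p'\|_J\le m^2\|p\|_J$ for polynomials of degree $m$. Hence, if the exponents lie in $J$,

$$\|K_j\|_{C^2},\ \|L_j\|_{C^2}\le Ck^4\|\ell_j\|_J^2. \tag{2.3}$$

We use a second norm on the data,

$$|z|=\max\{v^Tz:\ \|v^TE\|_{C^2}\le1\}.$$

Suppose the exponents of $x$ and $x+h$ lie in $J$, and $|w_j|\le\Gamma$ with $\Gamma\ge1$. Taylor's theorem applied to $M_g$ gives

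$$|u(x)|\le\sum|w_j|,\qquad |R(x,h)|\le2\Gamma\|h\|^2,\qquad |(A(x+h)-A(x))\xi|\le3\Gamma\|h\|\,\|\xi\|. \tag{2.4}$$

Call $x$ *$\Gamma$-regular* if its exponents lie in $J$, if $\Gamma^{-1}\le w_j\le\Gamma$, and if $\|p\|_J\le\Gamma\max_j|p(s_j)|$ for all polynomials of degree less than $k$.

LEMMA 2.2. If $x$ is $\Gamma$-regular, then

$$\|A^+z\|\le Ck^9\Gamma^4|z|. \tag{2.5}$$

If also its exponents are within $\frac12k^{-2}$ of $[-1,1]$, then every point within $1/(2k^2\Gamma)$ of $x$ is $2\Gamma$-regular.

PROOF. We have $\|\ell_j\|_J\le\Gamma$. If $A_Ih=z_I$, then (2.2) and (2.3) give $|w_j\delta s_j|\le Ck^4\Gamma^2|z|$ and $|\delta w_j|\le Ck^8\Gamma^4|z|$. Averaging over $I$ proves (2.5).

For the second assertion, Markov's inequality shows that the perturbation changes each $p(s_j)$ by at most $\|p\|_J/(2\Gamma)$. The other conditions are immediate. ∎

## 3. The Gauss–Newton method without a descent test

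We now consider

$$x_{i+1}=x_i-\alpha A_i^+f_i \tag{3.1}$$

with $\alpha$ fixed. Label the terms of $x_1$ and $x^*$ by increasing exponent, and let $D$ be the set of positive points so labelled.

THEOREM 3.1. For every $x_1\in D$, the solution of $dx/d\theta=-A^+f$ with $x(0)=x_1$ remains in $D$ for all $\theta\ge0$ and converges to $x^*$. For every compact subset of $D$ there is an $\alpha_0>0$ such that (3.1) converges to $x^*$ from each point of that set whenever $0<\alpha\le\alpha_0$.

PROOF. Let $[0,\theta_1)$ be the maximal interval of existence in $D$. Since $M_{K_j}(x)=0$, (2.2) shows that $w_j\,ds_j/d\theta$ is an average of numbers $M_{K_j}(x^*)$. These are nonpositive if $s_j$ exceeds all the true exponents, and nonnegative if it is below them all. So the exponents stay bounded.

By (2.1),

$$dF/d\theta=-2\|AA^+f\|^2\le-\kappa F$$

for some $\kappa>0$. Hence $u$ is bounded, and so are the positive amplitudes. As $\|du/d\theta\|\le\|f\|$, the vector $u$ has a limit $\bar u$ as $\theta\to\theta_1$.

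Any $2k$ vectors $E(b)$ with distinct arguments are independent. The measures $\sum w_j\delta_{s_j}$ therefore have only one limit point. Let $Z$ list its $m\le k$ distinct atoms.

Suppose $m<k$. Put $v=(I-P(Z,Z))y$ and $g=v^TE$. By Lemma 2.1(ii),

$$g(b)=q_Z(b)^2\sum_lw_l^*\,q_Z(s_l^*)^2\,G_{(Z,Z)}(s_l^*,b).$$

The sum is positive because some $s_l^*$ is not in $Z$. Thus $g\ge0$, and $g$ has exactly $2m$ real zeros counted with multiplicity.

It follows that $\Phi(\theta)=v^Tu(x(\theta))=M_g(x(\theta))$ is positive and tends to zero. Choose a sequence tending to $\theta_1$ along which $\Phi'\le0$ and the list of exponents converges, say to $\bar X$. This list contains $Z$. The vector $y-\bar u-v$ lies in $V(Z,Z)$, which is contained in $V(\bar X,\bar X)$ and is orthogonal to $v$. Along the sequence, therefore,

$$\Phi'\to v^TP(\bar X,\bar X)(y-\bar u)=\|P(\bar X,\bar X)v\|^2.$$

This limit must vanish. Then $g$ has $2k$ zeros counted with multiplicity, a contradiction.

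Hence $m=k$, and $x(\theta)$ converges to a point of $D$. This forces $\theta_1=\infty$. Consequently $F\to0$ and the limit is $x^*$.

The derivative of $A^+f$ at $x^*$ is the identity. So there is a ball about $x^*$ which the flow preserves, and in which (3.1) reduces the error by a factor $1-\alpha/2$ or better for all $\alpha\le1$. Trajectories from a compact set all reach the concentric ball of half the radius by a common time. Euler's method converges uniformly up to that time, which proves the last assertion. ∎

THEOREM 3.2. Let $n=2k$. Suppose that $x_1$ and $x^*$ both have exponents in $[-1,1]$ and total amplitude at most $2$, and that both satisfy

$$\|p\|_J^2\le\Lambda\sum_jw_jp(s_j)^2\qquad(\deg p<k), \tag{3.2}$$

where $\Lambda\ge1$. If $0<\alpha\le ck^{-33}\Lambda^{-10}$, then the iterates (3.1) satisfy

$$\|x_i-x^*\|\le Ck^{13}\Lambda^4(1-\alpha/2)^{i-1}.$$

PROOF. We first establish a regularity statement. Suppose $x$ has distinct exponents in $J$ and

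$$u(x)=(1-\theta)u(x_1)+\theta y+z,\qquad 0\le\theta\le1,\qquad |z|\le c_1/(k^6\Lambda), \tag{3.3}$$

with $c_1$ sufficiently small. We claim that $x$ is $\Gamma$-regular with $\Gamma=Ck\Lambda$, and that its exponents are within $\frac12k^{-2}$ of $[-1,1]$.

Let $\mu$ be the corresponding convex combination of the measures belonging to $x_1$ and $x^*$. Then $\|p\|_J^2\le\Lambda\int p^2d\mu$ for $\deg p<k$. For $g=v^TE$ we have $|M_g(x)-\int g\,d\mu|\le|z|\,\|g\|_{C^2}$. Taking $g=L_j$ gives

$$w_j\ge\big(e^{-4\tau}\Lambda^{-1}-Ck^4|z|\big)\|\ell_j\|_J^2\ge c\Lambda^{-1}\|\ell_j\|_J^2.$$

Taking $g(b)=e^{bt_1}$ then gives $\sum w_j\le C$. Hence $c/\Lambda\le w_j\le C$ and $\|\ell_j\|_J\le C\Lambda^{1/2}$, which proves regularity.

If $s_j$ is at distance $\zeta>0$ from $[-1,1]$, then $K_j$ has one sign on that interval. Taking $g=K_j$ gives $\zeta e^{-4\tau}/\Lambda\le Ck^4|z|$. So $\zeta\le\frac12k^{-2}$, and the claim is proved.

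Let $H=Ck^9\Gamma^4$ be the constant in (2.5). We show by induction that $x_i$ has distinct exponents in $J$, satisfies (3.3), and has $|f_i|\le4(1-\alpha/2)^{i-1}$. This holds for $i=1$.

If it holds up to $i$, then $\|h_l\|\le\alpha H|f_l|\le1/(2k^2\Gamma)$ for $l\le i$. By Lemma 2.2 the exponents remain distinct and in $J$ along each step, and so keep their order. By (2.4),

$$f_{l+1}=(1-\alpha)f_l+R_l,\qquad |R_l|\le8\Gamma H^2\alpha^2|f_l|.$$

The restriction on $\alpha$ ensures that $32\Gamma H^2\alpha\le c_1/(k^6\Lambda)\le1$. Thus $|f_{i+1}|\le(1-\alpha/2)|f_i|$. Also $f_{i+1}=(1-\alpha)^if_1+z$ with

$$|z|\le\sum_{l\le i}(1-\alpha)^{i-l}|R_l|\le32\Gamma H^2\alpha.$$

This is (3.3), and the induction is complete.

Finally $\sum_{l\ge i}\|h_l\|\le8H(1-\alpha/2)^{i-1}$. The iterates therefore converge at the stated rate to a zero of $f$ in $D$, which must be $x^*$. ∎

*Remark (i)*

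The least $\Lambda$ in (3.2) is $\max_J\sum_j\ell_j^2/w_j$. It is finite for every positive point and does not depend on the sample points. For $n>2k$ the theorem applies to any $2k$ of the observations.

## 4. The algorithm with the descent test

The argument has three stages. We first show that the valley of $F$ is curved in every direction along it. We then show that it is so narrow that only very short steps satisfy (1.5). Finally we show that Osborne's algorithm usually enters it well away from $x^*$.

In this section $k\ge3$, $t_r=\tau(r-1)/(n-1)$ and $\varepsilon=\tau/k$. We write $X\lesssim Y$ for $X\le Ck^aY$ with $a$ an absolute constant. Let $x^\circ$ be the point with

$$w_j=1/k,\qquad s_j=-\cos\frac{(2j-1)\pi}{2k}.$$

These are the weights and nodes of the Gauss rule for $d\nu=db/(\pi\sqrt{1-b^2})$, which is exact up to degree $2k-1$. For $\deg p\le k$, expansion in Chebyshev polynomials gives $\|p\|_J^2\le Ck\int p^2d\nu$. Hence $x^\circ$ is $Ck$-regular.

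Define

$$m(x,h)=\max\{|M_g'(x)h|:\ \deg g\le k+1,\ \|g\|_J\le1\}.$$

This is a seminorm in $h$. Near $x^\circ$, Markov's inequality gives

$$m(x,h)\lesssim\|h\|,\qquad |m(x,h)-m(x',h)|\lesssim\|x-x'\|\,\|h\|. \tag{4.1}$$

LEMMA 4.1. There is an $L\lesssim1$ such that, if $\|x-x^\circ\|\le1/L$ and $\|h\|\le1/L$, then

$$\|h\|^2\le L\big(|R_{b^2}(x,h)|+m(x,h)^2\big).$$

PROOF. First take $x=x^\circ$. For a polynomial $\varphi$ of degree at most $k-3$, define $h_\varphi$ by

$$\delta s_j=(1-s_j^2)\varphi(s_j),\qquad k\,\delta w_j=(1-s_j^2)\varphi'(s_j)-s_j\varphi(s_j).$$

Put $\chi=\sqrt{1-b^2}\,\varphi$. For $\deg g\le k+1$, exactness of the Gauss rule gives

$$M_g'(x^\circ)h_\varphi=\frac1\pi\int_{-1}^1(\chi g)'\,db=0.$$

The vectors $h_\varphi$ form a space of dimension $k-2$. By Hermite interpolation the null space of $m(x^\circ,\cdot)$ has the same dimension, so the two spaces coincide.

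The quadratic part of $R_{b^2}(x^\circ,h)$ is $Q(h)=\sum_j(2s_j\,\delta w_j\,\delta s_j+\delta s_j^2/k)$. Using the Gauss rule again and integrating by parts,

$$Q(h_\varphi)=\frac1\pi\int_{-1}^1\sqrt{1-b^2}\,(b\chi^2)'\,db=\int b^2(1-b^2)\varphi^2\,d\nu. \tag{4.2}$$

Thus $\|b(1-b^2)\varphi\|_J^2\lesssim Q(h_\varphi)$. By the mean value theorem and Markov's inequality, removing each of the three linear factors increases the norm by a factor of at most $k^2$. Hence $\|h_\varphi\|^2\lesssim Q(h_\varphi)$.

For general $h$, define $h'$ by its action on the Chebyshev polynomials: let $M'_{T_l}(x^\circ)h'$ equal $M'_{T_l}(x^\circ)h$ for $l\le k+1$, and zero for $k+2\le l<2k$. Testing with $\ell_j^2$ and $(b-s_j)\ell_j^2$, as in (2.2), gives $\|h'\|\lesssim m(x^\circ,h)$. Since $h-h'$ is some $h_\varphi$ and $Q$ has bounded norm,

$$\|h\|^2\lesssim|Q(h)|+m(x^\circ,h)^2.$$

Finally $|R_{b^2}(x,h)-Q(h)|\le C(\|x-x^\circ\|+\|h\|)\|h\|^2$. For $L$ large enough, this error and the one in (4.1) are absorbed on the left. ∎

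Let $\mathcal B$ be the ball of radius $1/L$ about $x^\circ$. **From now on $x^*$ is any point within $1/(2L)$ of $x^\circ$.**

We enlarge $L$, keeping $L\lesssim1$, so that all points within $2/L$ of $x^\circ$ are $Ck$-regular with exponents in $[-1,1]$. By (2.1), (2.4) and (2.5) we may also arrange that, for $x,x'\in\mathcal B$,

$$\|AA^+f\|,\ \|A_*A_*^+f\|\ge\tfrac12\|f\|, \tag{4.3}$$

$$\|A(x')^+A(x)-I\|\le\tfrac14L\|x-x'\|,\qquad \|A^+f-(x-x^*)\|\le L\|x-x^*\|^2. \tag{4.4}$$

LEMMA 4.2. If $g$ is a polynomial of degree at most $l<2k$ with $\|g\|_J\le1$, there is a $v$ with

$$\|v\|\le C^k\varepsilon^{-l},\qquad \|v^TE-g\|_{C^2}\le C^k\varepsilon^{2k-l}.$$

PROOF. The coefficients of $g$ are at most $C^k$, and $\varepsilon\le\tau_0$, so it suffices to treat $g=b^l$.

There are $d=\lfloor n/2k\rfloor\ge n/4k$ disjoint arithmetic progressions of $2k$ sample points with spacing at least $\tau/4k$. On the complex disc $|t|\le\tau$, the Lagrange polynomials of such a progression are bounded by $(16k)^{2k-1}/(2k-1)!\le C^k$. For complex $|b|\le3$, the error in interpolating $t\mapsto e^{bt}$ on this disc is at most

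$$(6\tau)^{2k}e^{3\tau}/(2k)!\le C^k\varepsilon^{2k}.$$

Differentiate $l$ times at $t=0$ and apply Cauchy's estimates in $t$ and $b$. This gives a combination $\sum c_re^{bt_r}$ with $|c_r|\le C^k\varepsilon^{-l}$ which approximates $b^l$ as required. Averaging over the $d$ progressions gives a vector $v$ with $\|v\|^2\le(2kn/d)\max c_r^2\le8k^2\max c_r^2$. ∎

It follows that, for $x\in\mathcal B$ and $\|h\|\le1/L$,

$$m(x,h)\le C^k\big(\varepsilon^{-k-1}\|Ah\|+\varepsilon^{k-1}\big),\qquad |R_{b^2}(x,h)|\le C^k\big(\varepsilon^{-2}\|R(x,h)\|+\varepsilon^{2k-2}\big). \tag{4.5}$$

Let $\lambda$ be the least singular value of $A_*$, and let $\xi$ be a unit vector with $\|A_*\xi\|=\lambda$. Some unit vector $h$ satisfies $M_g'(x^*)h=0$ for all $g$ of degree at most $2k-2$. Subtracting from each $e^{bt_r}$ its Taylor polynomial of that degree shows that

$$\lambda\le r_0:=C_0^k\varepsilon^{2k-1} \tag{4.6}$$

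for a constant $C_0\ge1$.

LEMMA 4.3. Let $x\in\mathcal B$ and $\|h\|\le1/L$. If $\|f(x)\|$, $\|f(x)+Ah\|$ and $\|f(x+h)\|$ are all at most $r_0$, then $\|h\|\le C^k\varepsilon^{k-2}$.

PROOF. Both $\|Ah\|$ and $\|R(x,h)\|$ are at most $2r_0$. By (4.5), $m(x,h)\le C^k\varepsilon^{k-2}$ and $|R_{b^2}|\le C^k\varepsilon^{2k-3}$. Now apply Lemma 4.1. ∎

THEOREM 4.1. Let $0<\rho\le1/(12L)$. There is a nonempty open set of points $x_1$, with $\rho/2<\|x_1-x^*\|<3\rho$, from which every sequence satisfying (1.5) takes at least

$$\rho\,C^{-k}(k/\tau)^{k-2}$$

steps to halve its distance from $x^*$.

PROOF. By (4.4), the derivative of $x\mapsto A_*^+f(x)$ is within $\frac12$ of the identity on $\mathcal B$. The contraction principle gives a solution of $A_*^+f(x)=\rho\xi$ with $2\rho/3\le\|x-x^*\|\le2\rho$. By (4.3) it has $\|f\|\le2\rho\lambda$. Hence the open set defined by

$$\rho/2<\|x_1-x^*\|<3\rho,\qquad \|f(x_1)\|<3\rho\lambda$$

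is not empty.

While $x_i$ is within $\rho/4$ of $x_1$, it lies in $\mathcal B$. There (4.4) shows that the least singular value of $A_i$ is at least $\lambda/2$. By (1.5), $\|A_ih_i\|\le6\rho\lambda$, and so $\|h_i\|\le12\rho\le1/L$. Since $3\rho\lambda\le r_0$, Lemma 4.3 applies to every such step. Halving the error requires a displacement greater than $\rho/4$. ∎

These starting points are special, because they already fit the data very well. The next theorem shows that a gradual decrease of $\gamma$ leads into the same valley from most nearby points.

THEOREM 4.2. There is an absolute constant $\beta_0$ with the following property. Fix $\beta\ge\beta_0$, $\tau$, $\sigma$ and DECR, and fix one of the two scalings in (1.2). Let $k$ be sufficiently large, let $n\ge2k$, and put $\rho=k^{-\beta}$.

Then, for all $x_1$ in the ball $\|x_1-x^*\|\le\rho$ except a fraction at most $1/k$ of its volume, every sequence satisfying (1.2)–(1.4) with $\gamma_1\ge k^{-k}$ has

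$$\|x_i-x^*\|\ge\frac{\rho}{4k^2}\qquad\text{for all } i\le(ck)^k.$$

Here $c>0$ is independent of $k$ and $n$.

PROOF. Constants may now depend on $\tau$, $\sigma$ and DECR. The exponents implicit in $\lesssim$ remain absolute, and $\beta_0$ is chosen large compared with them.

Put $d_i=x_i-x^*$, and let $W_*$ be the scaling matrix at $x^*$. On $\mathcal B$, both scalings satisfy $\|W_i\|,\|W_i^{-1}\|\lesssim1$ and $\|W_i-W_*\|\lesssim\|d_i\|$. Let $N\le\infty$ be the first index with $\|f_N\|\le r_0$.

*(a) Two types of step.* Let $x_i\in\mathcal B$. Put $\eta_i=A_i^+f_i$ and $a_i=-h_i^TW_i\eta_i$. Equation (1.2) reads

$$\gamma_i^2W_ih_i=-A_i^TA_i(\eta_i+h_i). \tag{4.7}$$

It gives $\Delta_i=-f_i^TA_ih_i\ge\gamma_i^2h_i^TW_ih_i$, and

$$\gamma_i^2a_i=\|A_i\eta_i\|^2-\Delta_i,\qquad a_i=h_i^TW_ih_i+\gamma_i^{-2}\|A_i(\eta_i+h_i)\|^2. \tag{4.8}$$

In particular $\|h_i\|\lesssim\|\eta_i\|\lesssim\|d_i\|$, and $\|A_i(\eta_i+h_i)\|\le\gamma_ia_i^{1/2}$.

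By (1.3), $\Delta_i/F_i\le(2\sigma)^{-1}\log(F_i/F_{i+1})$. Also $\Delta_i\le F_i$ and $F_1\le1$. Therefore

$$\sum_{i<N}\Delta_i/F_i\le1+\sigma^{-1}\log(1/r_0)\lesssim1. \tag{4.9}$$

Call a step *type I* if $\Delta_i>F_i/8$, and *type II* otherwise. By (4.9), the number of type I steps before $N$ is $\lesssim1$. For a type II step, (4.3) and (4.8) give

$$\gamma_i^{-2}\le8a_i/F_i,\qquad h_i^TW_ih_i\le8a_i\Delta_i/F_i. \tag{4.10}$$

*(b) The path before $N$ is short.* Write $\|d\|_*^2=d^TW_*d$ and $\rho_*=\|W_*\|^{1/2}\rho$. Suppose that $\|d_i\|_*\le2\rho_*$ for $i\le p$, where $p<N$. These iterates lie in $\mathcal B$.

Expand $\|d_i+h_i\|_*^2$. Using $\|d_i-\eta_i\|\lesssim\rho^2$ from (4.4), and $h_i^TW_ih_i\le a_i$, we obtain

$$\|d_{i+1}\|_*^2-\|d_i\|_*^2+a_i\lesssim\rho^2\|h_i\|. \tag{4.11}$$

With $S=\sum_{i\le p}\|h_i\|$, summation gives $\sum_{i\le p}a_i\lesssim\rho^2(1+S)$. The type I steps contribute $\lesssim\rho$ to $S$. For the others we use (4.9), (4.10) and the Cauchy–Schwarz inequality, and obtain

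$$S\lesssim\rho+\Big(\sum_{i\le p}a_i\Big)^{1/2}\lesssim\rho(1+S)^{1/2}.$$

Hence $S\lesssim\rho$. Now (4.11) gives $\|d_{p+1}\|_*^2-\rho_*^2\lesssim\rho^3$, so $\|d_{p+1}\|_*\le2\rho_*$. By induction,

$$\|d_i\|\lesssim\rho\quad(i\le N),\qquad \sum_{i<N}\|h_i\|\lesssim\rho,\qquad \sum_{i<N}a_i\lesssim\rho^2. \tag{4.12}$$

*(c) If $i<N$ and $\gamma_i\le k^{-7k/4}$, then $\|h_i\|\lesssim\rho^2$.* Put

$$M=\left\lfloor \frac{k\log k}{4\log(1/\mathrm{DECR})}\right\rfloor.$$

By (1.4) and the assumption on $\gamma_1$, we have $i>M$ and $\gamma_l\le k^{-3k/2}$ for $i-M\le l\le i$.

If one of the $M$ preceding steps has type II, then (4.10) gives $F_i\le8k^{-3k}$. Otherwise (1.3) gives $F_i\le(1-\sigma/4)^M$. In both cases $\|R(x_i,h_i)\|\le2\|f_i\|\le k^{-ck}$. For large $k$, (4.5) then gives $|R_{b^2}(x_i,h_i)|\le\rho^4$.

For $l=i-1$ and $l=i$ we have $\|A_l(\eta_l+h_l)\|\le k^{-3k/2}$. Hence (4.5) gives

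$$m(x_l,\eta_l+h_l)\le C^kk^{-k/2}\le\rho^2.$$

Since $\|d_{l+1}-(\eta_l+h_l)\|\lesssim\rho^2$, it follows from (4.1) that $m(x_i,d_{l+1})\lesssim\rho^2$. As $h_i=d_{i+1}-d_i$, we get $m(x_i,h_i)\lesssim\rho^2$. Lemma 4.1 now proves (c).

*(d) One component of the error survives until $N$.* Put $\xi_i=A_i^+A_*\xi$. Then $\|A_i\xi_i\|\le\lambda\le r_0$, and $\|\xi_i-\xi\|\lesssim\rho$ by (4.4). From (4.7),

$$|\xi_i^TW_ih_i|\le r_0\,\gamma_i^{-2}\|A_i(\eta_i+h_i)\|.$$

For $i<N$ there are three cases.

- For a type II step, use (4.10), $\|A_i(\eta_i+h_i)\|\le\|f_i\|$ and $\|f_i\|>r_0$. The right side is at most $8a_i$.
- For a type I step with $\gamma_i>k^{-7k/4}$, the right side is at most $r_0a_i^{1/2}/\gamma_i\le C^kk^{-k/4}\le\rho^2$.
- For any other type I step, the left side is $\lesssim\rho^2$ by (c).

By (4.12) and the bound on the number of type I steps, $\sum_{i<N}|\xi_i^TW_ih_i|\lesssim\rho^2$. Replacing $W_i\xi_i$ by $W_*\xi$ changes this sum by $\lesssim\rho\sum\|h_i\|\lesssim\rho^2$. With $\omega=W_*\xi/\|W_*\xi\|$, we conclude that

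$$|\omega^T(d_i-d_1)|\le\rho/(2k^2)\qquad(i\le N).$$

The slab $|\omega^Td_1|<\rho/k^2$ occupies a fraction $O(k^{-3/2})$ of the ball. For every start outside it, $\|d_i\|\ge\rho/(2k^2)$ for all $i\le N$.

*(e) Conclusion.* If $N=\infty$ there is nothing more to prove. Otherwise, while $i\ge N$ and $\|x_i-x_N\|\le\rho$, we have $x_i\in\mathcal B$ and $\|h_i\|\lesssim\rho$. Lemma 4.3 then bounds each step by $C^k\varepsilon^{k-2}$. To bring the error below $\rho/(4k^2)$ therefore takes at least

$$\frac{\rho}{4k^2}\,C^{-k}(k/\tau)^{k-2}\ge(ck)^k$$

further steps. ∎

COROLLARY 4.1. From every starting point in Theorems 4.1 and 4.2, the iteration (3.1) with $\alpha=1$ satisfies $L\|x_i-x^*\|\le4^{-2^{i-1}}$.

PROOF. We have $L\|d_1\|\le\frac14$, and (4.4) gives $L\|d_{i+1}\|\le(L\|d_i\|)^2$. ∎

*Remark (i)*

Part (b) is akin to the logarithmic path length bounds for gradient descent on quadratics in [7].

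## 5. Implementation notes

*Note (i)*

Osborne's recommended settings, namely column scaling, an initial $\gamma$ of $1$, EXPND $=1.5$ and DECR $=0.5$, are covered by Theorem 4.2. That theorem is asymptotic, and for $\sigma=10^{-4}$ its proof requires very large $k$. Theorem 4.1 holds for every $k\ge3$. For fixed $k$ it gives a lower bound of order $\tau^{-(k-2)}$ as $\tau\to0$, which after rescaling time is the case of closely spaced exponents.

*Note (ii)*

The counts refer to exact arithmetic and to accuracy in the parameters. In the slow phase the residual is already very small. A program with a fixed residual tolerance may therefore report success while the error component of part (d) is essentially unchanged.

*Note (iii)*

Multiplying the $r$th residual by $e^{-2t_r}$ moves the exponents from $[-1,1]$ to $[-3,-1]$ and changes only the constants in the proofs. The results therefore apply also to sums of decaying terms.

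*Note (iv)*

The lower bounds are proved for $x^*$ near $x^\circ$, not for all positive $x^*$. The configuration matters to the argument, since the analogue of (4.2) vanishes for Gauss–Legendre nodes and weights. The bounds also do not cover methods whose steps can violate the second inequality in (1.5), such as variable projection or geodesic acceleration [13].

*Note (v)*

Section 3 uses positivity of the amplitudes in an essential way. The exponents in Theorem 3.2 have not been optimised. We have not proved a polynomial bound from distant starts when (3.1) uses all of $n>2k$ observations.
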